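\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\cF}{\mathscr F}
\newcommand{\cH}{\mathscr H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp threshold for recovering the Hurst parameter from the integrated variance under an irregular link function and an unknown drift}
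\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how little may be assumed about a volatility model $\sigma^2=g(x_0+Z^H+\int\xi\,ds)$ if its Hurst parameter $H$ is to be recovered from the integrated variance. Here $Z^H$ is a fractional Brownian motion or a Riemann--Liouville process. The unknown link $g$ is locally $\gamma$-H\"older and need not be monotone, and the unknown adapted drift $\xi$ has paths in $L^p$, where $p>1$. We show that the answer changes at $H^*=(p-1)/(p-\gamma)$. For every $H_0\in(H^*,1)$, we construct a link and drifts for which all $H\in[H_0,1)$ produce the same nonconstant volatility path. For $H<H^*$ and $\gamma>0$, we give one estimator that is strongly consistent, on the event that the volatility is not constant, from discrete observations of the integrated variance or of the price. If the whole path is observed, we can also take $\gamma=0$. Thus, under a bounded drift, a nonconstant continuous image of the factor almost surely determines $H$. The estimator compares the durations of the fastest level crossings. Our bound on its error decays very slowly, and the case $H=H^*$ is left open.
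\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 91G70, 62M09, 60G17, 60G22

\smallskip
\noindent\textbf{Keywords:} Rough volatility, identifiability, unknown link function, adapted drift, fast points, strong consistency

\section{Introduction}

Let the price of an asset evolve according to
\begin{equation}\label{price}
dS_t=\sigma_tS_t\,dB_t,\qquad S_0>0,
\end{equation}
with a Brownian motion $B$ and a continuous adapted volatility $\sigma$. Many of the rough volatility models that originate in the work of Gatheral, Jaisson, and Rosenbaum \cite{GJR} have the form
\begin{equation}\label{model}
\sigma_t^2=g(X_t),\qquad X_t=x_0+Z^H_t+\int_0^t\xi_s\,ds,\qquad 0\le t\le1.
\end{equation}
The process $Z^H$ is a fractional Brownian motion or a Riemann--Liouville process, and we call $g$ the link function. Examples are the exponential fractional Ornstein--Uhlenbeck model of \cite{GJR} and the rough Bergomi model \cite{BFG}. The estimation of $H$ from prices has been studied in parametric and semiparametric models by Fukasawa et al.~\cite{FTW} and Chong et al.~\cite{Chong}, among others.

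Han and Schied \cite{HS} estimate $H$ from discrete observations of the integrated variance $Y_t=\int_0^t\sigma_s^2\,ds$ when both $g$ and $\xi$ are unknown. Their Theorems 2.1 and 2.4 assert strong consistency if $g$ is strictly monotone and of class $C^2$, and if $\xi$ satisfies a quadratic variation condition and belongs to $L^p$ for some $p>5/(5-2H)$. A rate for such links, under stronger conditions on the drift, is given in \cite{HSrate}. Unknown smooth transformations are also treated by Chan and Wood \cite{CW}, Jin et al.~\cite{JPS}, and Cont and Das \cite{CD}. If the volatility itself is observed, ordinal statistics as in Sinn and Keller \cite{SK} are unaffected by a strictly increasing link. All consistency results for an unknown link that we know of require smoothness or strict monotonicity.

In this paper we determine what remains possible without these two assumptions. Two obstacles appear. First, the estimator of \cite{HS} measures the roughness exponent \cite{HSrough} of the observed path. An irregular link changes this exponent by an unknown factor (Example \ref{ex}), so that $H$ has to be read from some other feature of the path. Second, the link may do all of its varying on a very small set. An adapted drift can concentrate its effort on the few times at which $X$ is near that set.

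We show that the first obstacle can be overcome and that the second leads to a sharp threshold. Suppose that $g$ is locally $\gamma$-H\"older, that $\xi$ has paths in $L^p$ with $p>1$, and put
\begin{equation}\label{Hstar}
H^*=H^*(\gamma,p):=\frac{p-1}{p-\gamma},\qquad H^*(\gamma,\infty):=1.
\end{equation}
In Theorem \ref{thm same}, we construct for every $H_0\in(H^*,1)$ a nonconstant volatility path that is generated by each $H\in[H_0,1)$. No method can recover $H$ in this range, even from the continuous record of $\sigma$. For suitable $\gamma$, $p$, and $H$, the drifts in this example satisfy all the conditions of \cite{HS}. Theorem \ref{thm fake} shows further that certain models with a rough factor and no drift can be reproduced, path by path, with a factor whose Hurst parameter is close to one.

Below the threshold, $H$ can always be recovered on the event that $\sigma$ is not constant. Theorem \ref{thm main} proves this for the continuous record and all $\gamma\in[0,1]$. Corollary \ref{cor} does so for discrete observations of $Y$ or $S$ and $\gamma>0$. The estimator uses no knowledge of $g$, $\xi$, $\gamma$, or $p$. Since $H^*(1,p)=1$, a locally Lipschitz link and any $p>1$ suffice for all $H$. Since $H^*(0,\infty)=1$, a nonconstant path of $g(Z^H)$ almost surely determines $H$ for an arbitrary unknown continuous function $g$. We have not found even this driftless statement in the literature.

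The problem is related to scenery reconstruction \cite{Kesten} and to Burdzy's recovery of the two components of iterated Brownian motion \cite{Burdzy}. There the law of the motion is known, whereas here it is the object of interest and the scenery is arbitrary. Our estimator relies on fast points in the sense of Orey and Taylor \cite{OT}. Fast points in the Brownian zero set were studied by Khoshnevisan and Shi \cite{KS}. To find fast points after a stopping time, we use an idea of Peyre \cite{Peyre}: the past of a fractional Brownian motion can strongly bias its future only at a small proportion of scales. Drifts that confine a H\"older noise between two barriers appear in Di Nunno et al.~\cite{DMY}. Our examples need barriers that touch each other, and we use a different construction.

Section \ref{sec main} states the results. Section \ref{sec path} explains the estimator and contains the pathwise part of the argument. The proofs are in Section \ref{sec proofs}.

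\section{Main results}\label{sec main}

We work on a space $(\Omega,\cF,(\cF_t)_{t\ge0},\bP)$ that satisfies the usual conditions and carries a two-sided Brownian motion $W$. For $t\ge0$, the increments of $W$ before $t$ are $\cF_t$-measurable and those after $t$ are independent of $\cF_t$. We fix $\nu\in[0,\infty]$ and define, for $H\in(0,1)$,
\begin{equation}\label{Z}
Z^H_t:=\int_{-\nu}^t\Big((t-w)^{H-\frac12}-(-w)_+^{H-\frac12}\Big)\,dW_w,\qquad t\ge0,
\end{equation}
where $y_+^a:=0$ for $y\le0$. We use a version whose paths are locally H\"older with every exponent below $H$. For $\nu=\infty$, this is a multiple of fractional Brownian motion, and the constant can be absorbed into $g$, $x_0$, and $\xi$. For $\nu<\infty$, it is the (shifted) Riemann--Liouville process of \cite[Theorem 2.4]{HS}. The process $B$ in \eqref{price} is any $(\cF_t)$-Brownian motion, so leverage is allowed. We write $V:=\sigma^2$.

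\begin{definition}
Let $\gamma\in[0,1]$ and $p\in(1,\infty]$. We call \eqref{model} a \emph{$(\gamma,p)$-model} if $g:\bR\to[0,\infty)$ is deterministic and locally H\"older with exponent $\gamma$, and $\xi$ is progressively measurable with paths in $L^p[0,1]$ $\bP$-a.s. For $\gamma=0$, the condition on $g$ means continuity.
\end{definition}

\subsection{Failure of identifiability above the threshold}

\begin{theorem}\label{thm same}
Let $\gamma\in[0,1)$, $p\in(1,\infty)$, and $H^*(\gamma,p)<H_0<1$. There exist a nondecreasing $\gamma$-H\"older function $g:\bR\to[1,2]$ and a nonconstant function $v\in C[0,1]$ with the following property. For every $H\in[H_0,1)$, there is a process $\xi^H$ with paths in $L^p[0,1]$, progressively measurable for the natural filtration of $Z^H$, such that $\bP$-a.s.
$$g\Big(Z^H_t+\int_0^t\xi^H_s\,ds\Big)=v(t),\qquad 0\le t\le1.$$
\end{theorem}

The processes $\sigma$, $Y$, and $S$ are the same in all of these models. Hence no estimator is consistent in all $(\gamma,p)$-models with nonconstant volatility at two different values of $H$ above $H^*$.

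\begin{remark}\label{rem HS}
The two conditions on the drift in \cite[Theorem 2.1]{HS} are that $p>5/(5-2H)$ and that, with $\xi:=0$ outside $[0,1]$,
\begin{equation}\label{HS a}
2^{n(2H-1)}\int_0^1\sum_{k=0}^{2^n-1}\Big(\int_{(s+k)2^{-n}}^{(s+k+1)2^{-n}}\xi_u\,du\Big)^2ds\longrightarrow0\qquad\bP\text{-a.s.}
\end{equation}
The sum tends to zero uniformly in $s$ if $\xi\in L^1$, and it is at most $2^{-n}\|\xi\|_{L^2}^2$. So \eqref{HS a} is automatic if $H\le1/2$ or $p\ge2$. Now take $\gamma=1/5$ and $p=5/4$, for which $H^*=5/21<1/4$. Theorem \ref{thm same} gives one volatility path for all $H\in[1/4,1/2)$, with drifts that satisfy both conditions. Thus \cite[Theorem 2.1]{HS} cannot be extended to all nondecreasing H\"older links, whichever estimator is used.
\end{remark}

The volatility in Theorem \ref{thm same} is deterministic. In our second example it is random. For $\gamma\in(0,1)$, let $K_\gamma\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\gamma}$. Let $g_\gamma$ be one plus its Cantor function, extended by constants to $\bR$. The function $g_\gamma$ is $\gamma$-H\"older.

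\begin{theorem}\label{thm fake}
Let $H',\gamma'\in(0,1)$ and $p\in(1,\infty)$. There exist $H_0<1$ and a nondecreasing function $g:\bR\to[1,2]$, H\"older with a positive exponent, with the following property. For every $H\in[H_0,1)$, there is a progressively measurable process $\xi^H$ with paths in $L^p[0,1]$ such that $\bP$-a.s.
$$g\Big(Z^H_t+\int_0^t\xi^H_s\,ds\Big)=g_{\gamma'}\big(Z^{H'}_t\big),\qquad0\le t\le1.$$
\end{theorem}

The model on the right has no drift and so lies below its threshold. In particular, the assumption $H<H^*$ of the next subsection cannot in general be checked from the data.

\subsection{Strong consistency below the threshold}

For $n\ge16$, let $k_n:=\lceil\log n\rceil$ and $D_n:=\lceil n^{1/4}\rceil$. At stage $n$, a \emph{$k$-comb of width $h>0$} is a family of intervals, its \emph{teeth}, of the form
$$[t+iD_nh,\ t+iD_nh+h],\qquad i=0,\dots,k-1.$$
For $v\in C[0,1]$ and a compact interval $\beta$ of positive length, we put
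$$\tau_{n,k}(v,\beta):=\inf\big\{h>0:\text{some $k$-comb of width $h$ in $[0,1]$ has $\beta\subset v(I)$ for each tooth $I$}\big\}.$$
Thus $\tau_{n,1}(v,\beta)$ is the duration of the fastest crossing of $\beta$. The \emph{bands} of stage $n$ are
$$\beta_{a,i}:=[a-\eps_i,a+\eps_i],\qquad a\in2^{-n}\bZ,\quad\eps_i:=2^{-n}(1+in^{-2}),\quad i=0,\dots,n^2.$$

\begin{definition}
Let $\mathscr B_n(v)$ be the set of bands $\beta_{a,i}\subset v([0,1])$ with $0<i<n^2$. Let $\varrho_n(v)$ be the lower median of the ratios $\tau_{n,k_n}(v,\beta)/\tau_{n,1}(v,\beta)$ for $\beta\in\mathscr B_n(v)$. The \emph{crossing estimator} is
$$\cH_n(v):=\frac{\log k_n}{2\log\varrho_n(v)}.$$
We set $\cH_n(v):=0$ if $\mathscr B_n(v)$ is empty or $\varrho_n(v)\in\{1,\infty\}$.
\end{definition}

\begin{theorem}\label{thm main}
In every $(\gamma,p)$-model with $H<H^*(\gamma,p)$, the following statements hold $\bP$-a.s.~on the event that $V$ is not constant on $[0,1]$.
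\begin{enumerate}[{\rm(a)}]
\item We have $\cH_n(V)=H+\mathcal O(1/\log\log n)$.
\item If $\gamma>0$, then $\cH_n(v)=H+\mathcal O(1/\log\log n)$ uniformly over all $v\in C[0,1]$ such that $\|v-V\|_\infty\le n^{-2}2^{-n}$.
\end{enumerate}
\end{theorem}

The condition $H<H^*$ is equivalent to $p>(1-\gamma H)/(1-H)$. It holds with $\gamma=0$ for the bounded drift of the fractional Ornstein--Uhlenbeck process. It also holds with $\gamma=0$ for the drift of the rough Bergomi model, which is a multiple of $t^{2H-1}$.

We now pass to discrete observations. Let $\widehat V^N$ be the linear interpolation of the values $N(Y_{i/N}-Y_{(i-1)/N})$ at the points $i/N$, $i=1,\dots,N$, extended as a constant to $[0,1/N]$. Let $\widetilde V^N$ be defined in the same way, with $Y_{i/N}$ replaced by the realized variance $\sum_{l\le iN^3}(\log S_{l/N^4}-\log S_{(l-1)/N^4})^2$. Put $n(N):=16+\lfloor\sqrt{\log N}\rfloor$.

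\begin{corollary}\label{cor}
In every $(\gamma,p)$-model with $\gamma>0$ and $H<H^*(\gamma,p)$, both $\cH_{n(N)}(\widehat V^N)$ and $\cH_{n(N)}(\widetilde V^N)$ converge to $H$, $\bP$-a.s.~on the event that $V$ is not constant.
\end{corollary}

The next example shows that $H$ is not a function of the roughness exponent in these models. Recall from \cite{HSrough} that a path has roughness exponent $r$ if its $q^{\rm th}$ variations along the dyadic partitions tend to $0$ for $q>1/r$ and to $\infty$ for $q<1/r$.

\begin{example}\label{ex}
Let $\nu=\infty$, and let $\Gamma$ be an independent two-sided fractional Brownian motion with parameter $\gamma'$. An increment of $\Gamma\circ Z^H$ over an interval of length $2^{-n}$ has the law of $2^{-n\gamma'H}\Xi$, where $\Xi=c|\zeta_1|^{\gamma'}\zeta_2$ with independent standard normal $\zeta_1,\zeta_2$. For $q>1/(\gamma'H)$, the expected $q^{\rm th}$ variations are therefore summable in $n$. Moreover, $\bE[|\Xi|^{-1/2}]<\infty$. By Markov's inequality and the Borel--Cantelli lemma, eventually at least half of the increments exceed $n^{-4}2^{-n\gamma'H}$ in absolute value. So the $q^{\rm th}$ variations diverge for $q<1/(\gamma'H)$. Now fix a typical path of $\Gamma$ and take the H\"older link $g=e^\Gamma$. Then $g(Z^H)$ has roughness exponent $\gamma'H$. The choices $(H,\gamma')=(0.2,0.5)$ and $(0.5,0.2)$ both give the exponent $0.1$, and Corollary \ref{cor} tells them apart without knowledge of the link.
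\end{example}

\begin{remark}
The crossing estimator serves to decide what can be identified. Its error bound is far too weak for practical use, and we do not know the optimal rate. We also do not treat $H=H^*$, or discrete observations when $\gamma=0$.
\end{remark}

\section{Pathwise analysis}\label{sec path}

\subsection{The idea behind the estimator and the threshold}

This subsection is heuristic and is not used in the proofs. To cross a band $\beta$, the process $V=g(X)$ needs $X$ to travel a certain minimal distance $\ell$, which depends on the unknown link. A fractional Brownian motion covers this distance within a given interval of length $h$ with probability about $\exp(-c\ell^2h^{-2H})$. For $k$ well separated intervals, the probability is about $\exp(-ck\ell^2h^{-2H})$. If the number of opportunities is a power of $1/\ell$, then
$$\tau_{n,k}(V,\beta)\asymp\Big(\ell\sqrt{k/\log(1/\ell)}\Big)^{1/H}.$$
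The unknown $\ell$ cancels in the ratio $\tau_{n,k}/\tau_{n,1}\asymp k^{1/(2H)}$.

A drift can interfere by moving $X$ a distance $h^H$ in time $h$. This adds at least $h^{1-p+pH}$ to $\int|\xi|^p$, and it affects a range of values of $V$ of length at most about $h^{\gamma H}$. To affect all values costs $h^{1-p+(p-\gamma)H}$. This is summable over the dyadic scales $h$ exactly when $H>H^*$.

\subsection{Following a H\"older path with a drift}

In the next two statements, the filtration is arbitrary.

\begin{lemma}\label{lem track}
Let $0<\alpha<\alpha'\le1$. Let $Q$ and $d$ be adapted processes on $[0,1]$ with $\alpha'$-H\"older paths, $Q_0=0$, and $d\ge0$. Then there are a finite random variable $C$ and adapted processes $U^\eps$, $\eps>0$, with $C^1$ paths and $U^\eps_0=0$ such that
$$|U^\eps_t-Q_t|\le\tfrac12(d_t+\eps)\quad\text{and}\quad|\dot U^\eps_t|\le C(d_t+\eps)^{1-1/\alpha},\qquad0\le t\le1.$$
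Moreover, $U_t:=\lim_{\eps\downarrow0}U^\eps_t$ exists for every $t$.
\end{lemma}

\begin{proposition}\label{prop track}
Let $K\subset\bR$ be closed and nonempty, and let $g$ be constant on each component of $\bR\setminus K$. Let $0<\alpha<H$ and $1<p<\infty$. Suppose that $Z^H$ and $\Upsilon$ are adapted, that $\Upsilon_0=0$, that the paths of $\Upsilon$ are H\"older with a fixed exponent larger than $\alpha$, and that
\begin{equation}\label{cost}
\int_0^1\dist(\Upsilon_t,K)^{p(1-1/\alpha)}\,dt<\infty\qquad\bP\text{-a.s.}
\end{equation}
Then there is a progressively measurable $\xi$ such that, $\bP$-a.s., $\xi\in L^p[0,1]$ and $g(Z^H_t+\int_0^t\xi_s\,ds)=g(\Upsilon_t)$ for all $t\in[0,1]$.
\end{proposition}

\subsection{The levels at which a drift can act}

The following deterministic estimate limits the effect of a drift. Given $H_1\in(0,1)$, we write
\begin{equation}\label{scales}
\ell_j:=2^{-j}\qquad\text{and}\qquad L_j:=\ell_j^{1/H_1}.
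\end{equation}

\begin{proposition}\label{prop levels}
Let $0<\alpha<H_1<1$, $1<p<\infty$, and $0\le\gamma\le1$. Let $z$ be $\alpha$-H\"older on $[0,1]$, let $\xi\in L^p(\bR)$ vanish outside $[0,1]$, and let $g$ be locally $\gamma$-H\"older. Put $v(t):=g(x_0+z(t)+\int_0^t\xi_s\,ds)$ and
$$\mathscr E_j:=\Big\{v(t):\ t\in[0,1],\ \int_{t-L_j}^{t+L_j}|\xi_s|\,ds\ge\frac{\ell_j}4\Big\}.$$
There is $C<\infty$ such that each $\mathscr E_j$, $j\ge1$, can be covered by finitely many intervals $A_l$ with
\begin{equation}\label{kappa}
\sum_l\big(|A_l|+\ell_j^\gamma\big)\le C\ell_j^\kappa,\qquad\text{where}\quad\kappa:=\frac{p-1+\gamma\alpha}{H_1}-p.
\end{equation}
\end{proposition}

If $H<H^*$, we can choose $\alpha<H<H_1$ so that $\kappa>0$.

\section{Proofs}\label{sec proofs}

We write $\osc(f,I):=\max_If-\min_If$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Proofs of the results in Section \ref{sec path}}

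\begin{proof}[Proof of Lemma \ref{lem track}]
We first find an adapted clock in which the H\"older constants are deterministic. Choose $q$ with $1/q<\min\{\alpha,\alpha'-\alpha\}$. The Garsia--Rodemich--Rumsey inequality \cite{GRR} states that, for continuous $f$ and $s<t$,
$$|f(t)-f(s)|^q\le C_{\alpha,q}\,(t-s)^{\alpha q-1}\int_s^t\!\!\int_s^t\frac{|f(u)-f(w)|^q}{|u-w|^{1+\alpha q}}\,du\,dw.$$
Define
$$\theta_t:=t+8^qC_{\alpha,q}\int_0^t\!\!\int_0^t\frac{|Q_u-Q_w|^q+|d_u-d_w|^q}{|u-w|^{1+\alpha q}}\,du\,dw.$$
The integrand extends continuously to the diagonal. So $\theta$ is adapted and of class $C^1$, with $\dot\theta\ge1$, and
\begin{equation}\label{clock}
\max\{|Q_t-Q_s|,|d_t-d_s|\}\le\tfrac18(\theta_t-\theta_s)^\alpha,\qquad s\le t.
\end{equation}
Let $U^\eps$ solve the linear equation
$$\dot U^\eps_t=\lambda^\eps_t(Q_t-U^\eps_t),\qquad U_0^\eps=0,\qquad\text{where}\quad\lambda^\eps_t:=(d_t+\eps)^{-1/\alpha}\dot\theta_t.$$
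Since $Q_0=0$, we have $U^\eps_t=\int Q_s\,\pi^\eps_t(ds)$ for the probability measure $\pi_t^\eps$ on $[0,t]$ with $\pi^\eps_t([0,s])=\exp(-\int_s^t\lambda^\eps_u\,du)$. These distribution functions are monotone in $\eps$. Hence $\pi^\eps_t$ converges weakly as $\eps\downarrow0$, and $U_t$ exists.

Fix $t$, and put $w_0:=(2(d_t+\eps))^{1/\alpha}$. For $s\le t$ and $w:=\theta_t-\theta_s$, inequality \eqref{clock} gives $d_s+\eps\le\max\{w_0^\alpha,w^\alpha/4\}$, and so $(d_s+\eps)^{1/\alpha}\le w_0+w/2$. Therefore
$$\pi_t^\eps([0,s])\le\exp\Big(-\int_0^w\frac{du}{w_0+u/2}\Big)=\Big(1+\frac w{2w_0}\Big)^{-2}.$$
Integrating over $w$ yields $\int(\theta_t-\theta_s)\,\pi_t^\eps(ds)\le2w_0$. By \eqref{clock} and Jensen's inequality,
$$|U^\eps_t-Q_t|\le\tfrac18(2w_0)^\alpha\le\tfrac12(d_t+\eps).$$
The bound on $\dot U^\eps$ follows from the differential equation, with $C=\max\dot\theta$.
\end{proof}

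\begin{proof}[Proof of Proposition \ref{prop track}]
Apply Lemma \ref{lem track} to $Q:=\Upsilon-Z^H$ and $d:=\dist(\Upsilon,K)$. The limit $U$ is progressively measurable and satisfies $|U_t-U_s|\le C\int_s^td_u^{1-1/\alpha}du$. By \eqref{cost}, it is a.s.~absolutely continuous with derivative in $L^p$. Let $\xi_t:=\limsup_{m\to\infty}m(U_t-U_{(t-1/m)\vee0})$ if this is finite, and $\xi_t:=0$ otherwise. This is a progressively measurable version of the derivative. Finally,
$$|Z^H_t+U_t-\Upsilon_t|\le\tfrac12\dist(\Upsilon_t,K).$$
So $Z^H_t+U_t$ and $\Upsilon_t$ either coincide or lie in the same component of $\bR\setminus K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop levels}]
Write $\ell=\ell_j$ and $L=L_j$. For integers $0\le l\le1/L$, let $J_l:=[(l-1)L,(l+2)L]\cap[0,1]$ and $u_l:=\int_{J_l}|\xi_s|\,ds$. H\"older's inequality gives $\sum_lu_l^p\le CL^{p-1}$. The set $\mathscr E_j$ is covered by the intervals $A_l:=v(J_l)$ for which $u_l\ge\ell/4$. For such $l$, the argument of $g$ oscillates on $J_l$ by at most $u_l+CL^\alpha\le C(u_l/\ell)L^\alpha$, because $L^\alpha\ge\ell$. Hence
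$$|A_l|+\ell^\gamma\le C(u_l/\ell)^\gamma L^{\gamma\alpha}\le C(u_l/\ell)^pL^{\gamma\alpha}.$$
The sum over $l$ is at most $C\ell^{-p}L^{p-1+\gamma\alpha}=C\ell^\kappa$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm same} and \ref{thm fake}}

Let $\gamma\in(0,1)$ and $\delta(y):=\dist(y,K_\gamma)$. For each $m\ge0$, the set $K_\gamma$ has $2^m$ gaps of length $c2^{-m/\gamma}$. Hence
\begin{equation}\label{integrable}
\delta^b\text{ is locally integrable for }b>\gamma-1.
\end{equation}
Moreover, every bounded interval $I$ contains an interval of length $c|I|$ that does not meet $K_\gamma$. For $a\in(0,1)$, the $C^1$ function
$$F_a(y):=\int_0^y\delta(u)^{1/a-1}du\Big/\int_0^1\delta(u)^{1/a-1}du$$
therefore satisfies
\begin{equation}\label{F}
|F_a(y)-F_a(y')|\ge c|y-y'|^{1/a}.
\end{equation}
So $F_a$ is an increasing homeomorphism of $\bR$ that fixes $0$ and $1$ and has an $a$-H\"older inverse.

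\begin{proof}[Proof of Theorem \ref{thm same}]
Since $H^*$ is continuous in $\gamma$, we may assume $\gamma>0$. Choose $\alpha\in(H^*,H_0)$. The inequality $\alpha>H^*$ is equivalent to $(p-1)(1-1/\alpha)>\gamma-1$. Hence there is $a\in(\alpha,1)$ such that
$$b:=\frac1a-1+p\Big(1-\frac1\alpha\Big)>\gamma-1.$$
Let $\Upsilon_t:=F_a^{-1}(t)$. The set $F_a(K_\gamma)$ has measure zero. The substitution $t=F_a(y)$ and \eqref{integrable} give
$$\int_0^1\delta(\Upsilon_t)^{p(1-1/\alpha)}dt=c\int_0^1\delta(y)^b\,dy<\infty.$$
Put $g:=g_\gamma$ and $v:=g_\gamma\circ F_a^{-1}$, so that $v(0)=1$ and $v(1)=2$. For each $H\ge H_0$, the assertion follows from Proposition \ref{prop track}, applied with the natural filtration of $Z^H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm fake}]
We use $\delta$ and $F_a$ for the set $K_{\gamma'}$ and some $a\in(0,H')$. Apply Lemma \ref{lem track}, with $a$ in place of $\alpha$, to $Q:=Z^{H'}$ and $d:=\delta(Z^{H'})$. Since $\delta(U^\eps)\le2(d+\eps)$, we have
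$$\Big|\frac d{dt}F_a(U^\eps_t)\Big|\le C(d_t+\eps)^{1/a-1}(d_t+\eps)^{1-1/a}=C,$$
with a random constant that does not depend on $\eps$. Hence the adapted process $\Upsilon:=F_a(U)$ has Lipschitz paths, and $\Upsilon_0=0$. The function $g:=g_{\gamma'}\circ F_a^{-1}$ is nondecreasing, $a\gamma'$-H\"older, and constant on each component of the complement of $K:=F_a(K_{\gamma'})$. From $|U-Z^{H'}|\le d/2$ and \eqref{F} we get
$$g(\Upsilon)=g_{\gamma'}(U)=g_{\gamma'}(Z^{H'})\qquad\text{and}\qquad\dist(\Upsilon,K)\ge c\,d^{1/a}.$$
Choose $\alpha<1$ so close to $1$ that $b:=p(1-1/\alpha)/a>\gamma'-1$. The density of $Z^{H'}_t$ is at most $Ct^{-H'}$, and $\delta^b\le1$ outside $[-1,2]$. So \eqref{integrable} gives $\bE[d_t^b]\le1+Ct^{-H'}$, which implies \eqref{cost}. Proposition \ref{prop track} now proves the assertion for any $H_0\in(\alpha,1)$.
\end{proof}

\subsection{Fast crossings of the Gaussian factor}

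In this subsection, $Z=Z^H$ and all constants are deterministic. The variance of a linear combination of values of $Z$ is largest for $\nu=\infty$. In particular,
\begin{equation}\label{incr}
\bE[(Z_t-Z_s)^2]\le C|t-s|^{2H}.
\end{equation}
We use three standard facts on centered continuous Gaussian processes; see \cite{AT}. Under \eqref{incr}, the expected oscillation on an interval $I$ is at most $C|I|^H$, by Dudley's bound. Under \eqref{incr}, the H\"older norm $\|Z\|_\alpha$ on $[0,2]$ is integrable for $\alpha<H$. Finally, by the Borell--TIS inequality, a finite supremum of centered jointly Gaussian variables with variances at most $s^2$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2s^2)}$.

We begin with a bound on how fast $Z$ can move on all teeth of a comb.

\begin{lemma}\label{lem speed}
There is a constant $C_1$ such that, $\bP$-a.s.~for all sufficiently large $n$ and $k\in\{1,k_n\}$, every $k$-comb in $[0,1]$ of width $h\le2^{-n/2}$ has a tooth $I$ with
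$$\osc(Z,I)\le C_1h^H\sqrt{\log(1/h)/k}.$$
\end{lemma}

\begin{proof}
Fix an integer $m\ge n/2-1$ and a comb with left endpoint $t\in[0,1]$, width $h\in[2^{-m-1},2^{-m}]$, and teeth $I_i$. The sum $\Sigma:=\sum_i\osc(Z,I_i)$ is the supremum of the variables $\sum_i(Z_{u_i}-Z_{w_i})$ with $u_i,w_i\in I_i$. For fractional Brownian motion, the covariance of increments over two disjoint intervals is the integral of $H(2H-1)|u-w|^{2H-2}$ over their product. So the variances of these variables are at most
$$Ch^{2H}\big(k+k^2D_n^{2H-2}\big)\le Ckh^{2H}.$$
Also $\bE[\Sigma]\le Ckh^H\le Ch^H\sqrt{km}$. Hence $\bP[\Sigma>Ch^H\sqrt{km}]\le2^{-4m}$ if $C$ is large enough.

There are at most $C2^{3m}$ such combs with $t,h\in4^{-m}\bZ$, and $\sum_n\sum_{m\ge n/2-1}2^{-m}<\infty$. By the Borel--Cantelli lemma, for large $n$ each of these combs has a tooth with oscillation at most $Ch^H\sqrt{m/k}$. For an arbitrary comb, we round $t$ and $h$ to $4^{-m}\bZ$. This moves the endpoints of the teeth by at most $(1+kD_n)4^{-m}\le2^{-3m/2}$. It changes each oscillation by at most $2\|Z\|_{3H/4}2^{-9Hm/8}$, which is less than $h^H$ for large $n$.
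\end{proof}

For integers $j\ge n/2$ and $k\in\{1,k_n\}$, we put
$$h_{j,k}:=\big(\ell_j\sqrt{k/j}\big)^{1/H}.$$
The next proposition says that the speed in Lemma \ref{lem speed} is attained, up to a constant, soon after any stopping time and at the level reached at that time.

\begin{proposition}\label{prop fast}
Let $H_1\in(H,1)$, and let $L_j$ be as in \eqref{scales}. There are $C_2,c_2>0$ and $n_0$ such that the following holds for $n\ge n_0$, $j\ge n/2$, $k\in\{1,k_n\}$, and every stopping time $T\le1$. With probability at least $1-2^{-c_2j}$, there is a $k$-comb of width $C_2h_{j,k}$ in $[T,T+L_j]$ such that
$$Z(I)\supset[Z_T-2\ell_j,Z_T+2\ell_j]\qquad\text{for each tooth }I.$$
\end{proposition}

The proof needs two lemmas. The first concerns a single scale at which the influence of the past is bounded. Let $R_t:=\int_0^t(t-w)^{H-1/2}dW_w$.

\begin{lemma}\label{lem single}
For $\Lambda,\eta>0$, there are $C_2>0$, $q\in(0,1)$, and $n_0$ with the following property. Let $n\ge n_0$, $j\ge n/2$, $k\in\{1,k_n\}$, and $0<\lambda\le2^{-\eta j}$. Let $\mu\in C^1[\frac12,1]$ satisfy $\|\mu\|_{C^1}:=\|\mu\|_\infty+\|\mu'\|_\infty\le\Lambda$. Then, with probability at least $q$, there is a $k$-comb in $[\frac12,1]$ of width $h:=C_2(\lambda\sqrt{k/j})^{1/H}$ such that $(R+\mu)(I)\supset[-3\lambda,3\lambda]$ for each tooth $I$.
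\end{lemma}

\begin{proof}
The constant $C_2$ is chosen in Step 3. The symbol $o(\cdot)$ refers to $n\to\infty$ with $C_2$ fixed, uniformly in $j,k,\lambda,\mu$. Put $\Delta:=\lambda^{1/H}$ and $M:=\lfloor1/(2\Delta)\rfloor$. For $0\le l<M$, put $s_l:=\frac12+l\Delta$ and $J_l:=[s_l,s_l+kD_nh]$. Since $k_nD_n\sqrt{k_n/n}\to0$, we have for large $n$
\begin{equation}\label{slots}
|J_l|=o(\Delta)\qquad\text{and}\qquad\lambda M\ge\tfrac142^{\eta'j},\quad\text{where }\eta':=\eta(1/H-1)>0.
\end{equation}

\emph{Step 1: We split off an independent oscillation on each $J_l$.} Fix $\phi\in C_c^\infty((0,1))$ that takes the values $1$ and $-1$, and let
$$\phi_l(t):=\sum_{i=0}^{k-1}\phi\Big(\frac{t-s_l}h-iD_n\Big).$$
Every $f\in C^\infty_c((0,\infty))$ can be written as $f(t)=\int_0^t(t-w)^{H-1/2}\psi_f(w)\,dw$, where $\psi_f$ is a constant multiple of the Riemann--Liouville derivative of $f$ of order $H+\frac12$. By Plancherel's theorem and the inequality $|h\omega|^{2H+1}\le1+|h\omega|^4$,
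$$\|\psi_f\|_{L^2}^2=C\int|\omega|^{2H+1}|\hat f(\omega)|^2d\omega\le Ch^{-2H-1}\big(\|f\|^2_{L^2}+h^4\|f''\|^2_{L^2}\big).$$
For $f=\sum_la_l\phi_l$, all bumps have disjoint supports. So the right-hand side is $C_0kh^{-2H}\sum_la_l^2$, where $C_0$ depends only on $H$ and $\phi$. Put
$$\varsigma:=\big(C_0kh^{-2H}\big)^{-1/2}=\frac{C_2^H\lambda}{\sqrt{C_0j}}.$$
By duality, $\varsigma^2\sum_l\langle\psi_{\phi_l},\chi\rangle^2\le\|\chi\|_{L^2}^2$ for all $\chi\in L^2(0,\infty)$. Taking for $\chi$ the linear combinations of the kernels $(t-\cdot)_+^{H-1/2}$, we see that $\bE[R_sR_t]-\varsigma^2\sum_l\phi_l(s)\phi_l(t)$ is positive semidefinite. The assertion concerns only the law of $R$, so we may assume that
$$R=\widetilde R+\varsigma\sum_l\zeta_l\phi_l.$$
Here $\widetilde R$ is a centered continuous Gaussian process that satisfies \eqref{incr}, and the $\zeta_l$ are independent standard normal variables, independent of $\widetilde R$. Note that $\widetilde R_{s_l}=R_{s_l}$.

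\emph{Step 2: The process $\widetilde R+\mu$ is near zero on many $J_l$.} Let $A_l:=\{|R_{s_l}+\mu(s_l)|\le\lambda\}$ and $N:=\sum_l\mathbf 1_{A_l}$. The variance of $R_{s_l}$ is bounded above and below, so $c\lambda\le\bP[A_l]\le C\lambda$. For $s<t$, the conditional variance of $R_t$ given $R_s$ is at least $(t-s)^{2H}/(2H)$. Hence $\bP[A_l\cap A_{l'}]\le C\lambda^2|s_l-s_{l'}|^{-H}$ for $l\ne l'$. It follows that $\bE[N]\ge c\lambda M$ and
$$\bE[N^2]\le C\lambda M+C\lambda^2M\sum_{i=1}^M(i\Delta)^{-H}\le C(\lambda M)^2.$$
The Paley--Zygmund inequality gives $c_1,q>0$, depending only on $H$ and $\Lambda$, such that $\bP[N\ge2c_1\lambda M]\ge3q$.

Let $A_l':=A_l\cap\{\osc(\widetilde R+\mu,J_l)>\lambda\}$. For $t\in J_l$, write $\widetilde R_t-\widetilde R_{s_l}=b(t)R_{s_l}+R'_t$, where $b$ is deterministic and $R'$ is independent of $R_{s_l}$. The process $R'$ again satisfies \eqref{incr}. So $\max_{J_l}|b|$, $\bE[\osc(R',J_l)]$, and $\osc(\mu,J_l)$ are all at most $C|J_l|^H$, which is $o(\lambda)$ by \eqref{slots}. On $A_l$ we have $|R_{s_l}|\le\Lambda+1$. Therefore, for large $n$,
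$$\bP[A_l']\le\bP[A_l]\,\bP[\osc(R',J_l)>\lambda/2]=o(\lambda).$$
By Markov's inequality, $\bP[\sum_l\mathbf 1_{A_l'}\ge c_1\lambda M]\le q$ for large $n$. Thus, with probability at least $2q$, there are at least $c_1\lambda M$ indices $l$ such that $|\widetilde R+\mu|\le2\lambda$ on $J_l$.

\emph{Step 3: One of the oscillations is large.} The set of these indices is determined by $\widetilde R$. If $\varsigma\zeta_l\ge5\lambda$ for one of them, then the comb with left endpoint $s_l$ has the required property. We choose $C_2$ so large that, for all large $j$,
$$\bP[\varsigma\zeta_l\ge5\lambda]=\bP\big[\zeta_l\ge5C_2^{-H}\sqrt{C_0j}\big]\ge2^{-\eta'j/2}.$$
On the event from Step 2, the conditional probability of success given $\widetilde R$ is then at least $1-\exp(-c_12^{\eta'j/2}/4)$, by \eqref{slots}. This exceeds $1/2$ for large $n$.
\end{proof}

The second lemma controls the influence of the past. For $s\ge0$, $m\in\bN$, and $r=2^{-m}$, we split the integral in \eqref{Z} at $s+r$ and obtain
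\begin{equation}\label{split}
r^{-H}\big(Z_{s+r+ru}-Z_s\big)=\mu_{s,m}(u)+R^{s,m}_u,\qquad\tfrac12\le u\le1.
\end{equation}
Here $R^{s,m}$ is a copy of $R$ that is independent of $\cF_{s+r}$, and
$$\mu_{s,m}(u):=\int_{-\nu}^\infty2^{m/2}\chi_u\big(2^m(w-s)\big)\,dW_w,\qquad\chi_u(y):=\Big((1+u-y)^{H-\frac12}-(-y)_+^{H-\frac12}\Big)\mathbf 1_{\{y<1\}}.$$
The function $\mu_{s,m}$ is $\cF_{s+r}$-measurable. It is smooth, and its derivatives are obtained by differentiating the kernel, because $u\mapsto\chi_u$ is smooth as a map into $L^2(\bR)$. The lemma is a variant, for the $C^1$ norm, of the estimate in \cite[Section 5]{Peyre}.

\begin{lemma}\label{lem past}
There is $c_0>0$ such that, for all $s\ge0$ and all finite $\mathscr M\subset\bN$,
$$\bE\Big[\exp\Big(c_0\sum_{m\in\mathscr M}\|\mu_{s,m}\|_{C^1}^2\Big)\Big]\le2^{|\mathscr M|}.$$
\end{lemma}

\begin{proof}
Fix $u\in[\frac12,1]$ and $e\in\{0,1,2\}$, and let $\chi:=\partial_u^e\chi_u$. We have $|\chi(y)|\le C(1+|y|^{H-1/2})$ for $|y|\le1$ and $|\chi(y)|\le C|y|^{H-3/2}$ for $|y|>1$. So the restrictions $\chi^i$ of $\chi$ to $\{2^i\le|y|<2^{i+1}\}$ satisfy $\sum_{i\in\bZ}\|\chi^i\|_{L^2}\le b$ for a constant $b=b(H)$. For fixed $i$, the functions $2^{m/2}\chi^i(2^m\cdot)$ have disjoint supports and equal norms. Hence
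$$\Big\|\sum_ma_m2^{m/2}\chi(2^m\cdot)\Big\|_{L^2}^2\le b^2\sum_ma_m^2.$$
Thus the covariance matrix of the centered Gaussian vector $(\mu^{(e)}_{s,m}(u))_{m\in\mathscr M}$ has eigenvalues at most $b^2$, and
$$\bE\Big[\exp\Big(\frac1{4b^2}\sum_{m\in\mathscr M}\mu_{s,m}^{(e)}(u)^2\Big)\Big]\le2^{|\mathscr M|/2}.$$
Since $\|\mu\|^2_{C^1}\le C\sum_{e=0}^2\int_{1/2}^1\mu^{(e)}(u)^2du$, the assertion follows from Jensen's inequality for the average over $e$ and $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop fast}]
Write $\ell=\ell_j$. Fix $H_2\in(H,H_1)$, put $\eta:=1-H/H_2$, and let
$$\mathscr M:=\{m\in\bN:\ \ell^{1/H_2}\le2^{-m}\le L_j/4\}.$$
Then $|\mathscr M|\ge cj$ for large $n$. Let $\mathbb G$ be the grid in $[0,1]$ with mesh $2^{-\lceil2j/H\rceil}$, and let $T'$ be the stopping time obtained by rounding $T$ up to $\mathbb G$. Since $|Z_{T'}-Z_T|\le\|Z\|_{3H/4}\ell^{3/2}$, we have
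\begin{equation}\label{bad1}
\bP\big[|Z_{T'}-Z_T|>\ell\big]\le C2^{-j/2}.
\end{equation}
Let $G_{s,m}:=\{\|\mu_{s,m}\|_{C^1}\le\Lambda\}$ and $N_s:=\sum_{m\in\mathscr M}\mathbf 1_{G_{s,m}}$. By Lemma \ref{lem past}, we can choose $\Lambda$, independently of $j$, so large that
\begin{equation}\label{bad2}
\bP\big[N_{T'}<|\mathscr M|/2\big]\le\sum_{s\in\mathbb G}\bP\big[N_s<|\mathscr M|/2\big]\le|\mathbb G|\,2^{|\mathscr M|}e^{-c_0\Lambda^2|\mathscr M|/2}\le2^{-j}.
\end{equation}
Let $C_2$ and $q$ be given by Lemma \ref{lem single} for these $\Lambda$ and $\eta$. For $s\in\mathbb G$, $m\in\mathscr M$, and $r=2^{-m}$, let $E_{s,m}\in\cF_{s+2r}$ be the event that some $k$-comb of width $C_2h_{j,k}$ in $[s+\frac32r,s+2r]$ has $Z(I)\supset[Z_s-3\ell,Z_s+3\ell]$ for each tooth $I$. We use \eqref{split} and Lemma \ref{lem single} with $\lambda:=\ell r^{-H}\le2^{-\eta j}$. Since $r(\lambda\sqrt{k/j})^{1/H}=h_{j,k}$, we get
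$$\bP[E_{s,m}\,|\,\cF_{s+r}]\ge q\quad\text{on }G_{s,m}.$$
Consider
$$\Pi_s:=\prod_{m\in\mathscr M}\mathbf 1_{E_{s,m}^c}(1-q)^{-\mathbf 1_{G_{s,m}}}.$$
The factor with index $m$ has conditional expectation at most $1$ given $\cF_{s+2^{-m}}$, and all factors with a larger index are measurable for this $\sigma$-field. Successive conditioning gives $\bE[\Pi_s|\cF_s]\le1$. Since $\{T'=s\}\in\cF_s$, it follows that $\bE[\Pi_{T'}]\le1$. Therefore
\begin{equation}\label{bad3}
\bP\big[N_{T'}\ge|\mathscr M|/2\text{ and no $E_{T',m}$ occurs}\big]\le(1-q)^{|\mathscr M|/2}.
\end{equation}
Outside the events in \eqref{bad1}--\eqref{bad3}, we obtain a comb with the required property in $[T',T'+L_j/2]\subset[T,T+L_j]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

We may assume $p<\infty$, because $H^*(\gamma,p)\to1$ as $p\to\infty$. Choose $0<\alpha<H<H_1<1$ such that $\kappa>0$ in \eqref{kappa}, and let $\mathscr E_j$ be the sets of Proposition \ref{prop levels} for the path of $V$. In this subsection, unnumbered constants may be random.

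A \emph{passage} of a band $\beta$ is a compact interval $G\subset\bR$ with $g(G)=\beta$. By the continuity of $g$, every compact interval whose image contains $\beta$ contains a passage. So, for a compact interval $I\subset[0,1]$,
\begin{equation}\label{passage}
\beta\subset V(I)\quad\Longleftrightarrow\quad X(I)\text{ contains a passage of }\beta.
\end{equation}
The union $P_j(\beta)$ of all passages of length at most $\ell_j$ is a deterministic set. It is closed, because limits of passages are passages. Since $X$ is adapted,
$$T_j(\beta):=\inf\{t\in[0,1]:X_t\in P_j(\beta)\}\wedge1$$
is a stopping time. If $\beta\subset V([0,1])$, let $\ell(\beta)>0$ be the minimal length of a passage contained in $X([0,1])$. Define $j(\beta)$ as the integer $j$ with $\ell_j/2<\ell(\beta)\le\ell_j$. For a band of stage $n$, the regularity of $g$ gives
\begin{equation}\label{ell lower}
2^{-n}\le C\ell(\beta)^\gamma.
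\end{equation}
We call a band $\beta\subset V([0,1])$ of stage $n$ \emph{regular} if the following conditions hold for $j=j(\beta)$.
\begin{enumerate}[(i)]
\item We have $j\ge n/2$.
\item The band $\beta$ does not meet $\mathscr E_j$.
\item The band $\beta$ does not meet $V([1-2^{-n/2},1])$.
\item The event in Proposition \ref{prop fast} occurs for $T=T_j(\beta)$ and both $k\in\{1,k_n\}$.
\end{enumerate}

\begin{lemma}\label{lem count}
With probability one, the number of bands $\beta\subset V([0,1])$ of stage $n$ that are not regular is $o(n^22^n)$.
\end{lemma}

\begin{proof}
Fix $i$ and the residue of $2^na$ modulo $5$. The corresponding bands $\beta_{a,i}$ are disjoint, so their passages are disjoint too. If (i) fails, then $\ell(\beta)>2^{-n/2-1}$. Since $X([0,1])$ is bounded, (i) fails for $\mathcal O(n^22^{n/2})$ bands in total.

Next, fix $j\ge n/2$ such that $j=j(\beta)$ for some band of stage $n$. Then $1\le C2^n\ell_j^\gamma$ by \eqref{ell lower}. By Proposition \ref{prop levels}, the number of centers $a$ within distance $2^{1-n}$ of $\mathscr E_j$ is at most
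$$\sum_l\big(2^n|A_l|+5\big)\le C2^n\sum_l\big(|A_l|+\ell_j^\gamma\big)\le C2^{n-\kappa j}.$$
Summing over $j\ge n/2$ shows that $\mathcal O(n^22^{n-\kappa n/2})$ bands satisfy (i) but not (ii). By the continuity of $V$, condition (iii) fails for $o(n^22^n)$ bands.

Finally, fix $A\in\bN$. Let $N_n$ be the number of bands $\beta$ with center $|a|\le A$ for which the event in Proposition \ref{prop fast}, with $T=T_j(\beta)$, fails for some $j\ge n/2$ and some $k\in\{1,k_n\}$. Then $\bE[N_n]=\mathcal O(n^22^{n-c_2n/2})$. So $\sum_nN_n/(n^22^n)<\infty$ a.s. Since $A$ is arbitrary and $V$ is bounded, this takes care of (iv).
\end{proof}

\begin{lemma}\label{lem regular}
There is a deterministic $c_3>0$ such that, $\bP$-a.s.~for all sufficiently large $n$, every regular band $\beta$ satisfies
$$c_3h_{j(\beta),k}\le\tau_{n,k}(V,\beta)\le C_2h_{j(\beta),k},\qquad k\in\{1,k_n\}.$$
\end{lemma}

\begin{proof}
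Let $j=j(\beta)$ and $T=T_j(\beta)$. By (i), we have $h_{j,k}\le L_j\le2^{-n/2}$ for large $n$.

We first prove the upper bound. The path of $X$ meets $P_j(\beta)$, so $X_T$ belongs to a passage $G$ with $|G|\le\ell_j$. In particular, $V_T\in\beta$. Then (iii) gives $T+L_j\le1$, and (ii) gives $\int_T^{T+L_j}|\xi_s|\,ds<\ell_j/4$. Each tooth $I$ of the comb in (iv) therefore satisfies $X(I)\supset[X_T-\ell_j,X_T+\ell_j]\supset G$. Now use \eqref{passage}.

For the lower bound, take a $k$-comb in $[0,1]$ of width $h=\vartheta h_{j,k}$, with $\vartheta\le1$, such that $\beta\subset V(I)$ for each tooth $I$. By \eqref{passage}, we have $\osc(X,I)>\ell_j/2$. Each tooth has length at most $L_j$ and contains a time at which $V$ lies in $\beta$. So $\int_I|\xi_s|\,ds<\ell_j/4$ by (ii). It follows that $\osc(Z,I)>\ell_j/4$ for all teeth. Since $\log(1/h_{j,k})\le2j/H$, Lemma \ref{lem speed} yields
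$$\frac{\ell_j}4\le C_1\vartheta^H\ell_j\sqrt{\frac{\log(1/h)}j}\le C_1\vartheta^H\ell_j\sqrt{\frac2H+\log\frac1\vartheta}.$$
This bounds $\vartheta$ from below by a deterministic positive constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Suppose that $V$ is not constant.

(a) For large $n$, the set $\mathscr B_n(V)$ has at least $cn^22^n$ elements. By Lemma \ref{lem count}, more than half of them are eventually regular. Since $h_{j,k}/h_{j,1}=k^{1/(2H)}$, Lemma \ref{lem regular} shows that, for $v=V$ and every regular band,
\begin{equation}\label{ratio}
\frac{c_3}{C_2}\,k_n^{1/(2H)}\le\frac{\tau_{n,k_n}(v,\beta)}{\tau_{n,1}(v,\beta)}\le\frac{C_2}{c_3}\,k_n^{1/(2H)}.
\end{equation}
The median satisfies the same bounds. Hence $2\log\varrho_n(V)=H^{-1}\log k_n+\mathcal O(1)$, which is the assertion.

(b) Let $\|v-V\|_\infty\le n^{-2}2^{-n}$. For $0<i<n^2$ and every compact interval $I\subset[0,1]$, the intermediate value theorem shows that $\beta_{a,i+1}\subset V(I)$ implies $\beta_{a,i}\subset v(I)$, and that this implies $\beta_{a,i-1}\subset V(I)$. Therefore
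\begin{equation}\label{sandwich}
\tau_{n,k}(V,\beta_{a,i-1})\le\tau_{n,k}(v,\beta_{a,i})\le\tau_{n,k}(V,\beta_{a,i+1}).
\end{equation}
It also follows that $|\mathscr B_n(v)|\ge cn^22^n$ for large $n$, and that all but $\mathcal O(1)$ of the centers occurring in $\mathscr B_n(v)$ satisfy $\beta_{a,n^2}\subset V([0,1])$.

Fix such a center $a$. The integers $j(\beta_{a,i})$ are nonincreasing in $i$. By \eqref{ell lower} and $\gamma>0$, we have $c2^{-n/\gamma}\le\ell(\beta_{a,i})\le C$, so these integers take only $\mathcal O(n)$ values. Hence $j(\beta_{a,i-1})=j(\beta_{a,i+1})$ for all but $\mathcal O(n)$ indices $i$. If this equality holds and both $\beta_{a,i-1}$ and $\beta_{a,i+1}$ are regular, then \eqref{sandwich} and Lemma \ref{lem regular} give \eqref{ratio} for $\beta=\beta_{a,i}$. By Lemma \ref{lem count}, inequality \eqref{ratio} thus fails for only $o(n^22^n)$ elements of $\mathscr B_n(v)$. All of these bounds are uniform in $v$, and we conclude as in (a).
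\end{proof}

\subsection{Proof of Corollary \ref{cor}}

Since $p>1$ and $\gamma>0$, the paths of $V$ are H\"older with some exponent $b>0$. Hence $\|\widehat V^N-V\|_\infty=\mathcal O(N^{-b})$.

Let $e_N$ be the largest absolute difference between the realized and the integrated variance on the grid $\{i/N\}$. Suppose first that $\sigma$ is bounded by a constant. Write $\Delta_l$ for the increment over $[(l-1)N^{-4},lN^{-4}]$, and let $M:=\int\sigma\,dB$. Then
$$(\Delta_l\log S)^2-\Delta_lY=\big((\Delta_lM)^2-\Delta_lY\big)-\Delta_lM\,\Delta_lY+\tfrac14(\Delta_lY)^2.$$
The terms in the first bracket on the right are martingale differences. By the Burkholder--Davis--Gundy inequality, their second moments are $\mathcal O(N^{-8})$. The other two terms have $L^2$ norm $\mathcal O(N^{-6})$. Doob's inequality and the triangle inequality give $\bE[e_N^2]=\mathcal O(N^{-4})$. So $\bP[e_N>N^{-5/4}]=\mathcal O(N^{-3/2})$, and a.s.~$e_N\le N^{-5/4}$ for large $N$. For general $\sigma$, the same conclusion follows by applying this to $\sigma\wedge A$ for each $A\in\bN$, because $\sigma$ has bounded paths. Thus $\|\widetilde V^N-\widehat V^N\|_\infty\le2Ne_N=\mathcal O(N^{-1/4})$.

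Every negative power of $N$ is eventually smaller than $n(N)^{-2}2^{-n(N)}$. Both assertions therefore follow from Theorem \ref{thm main}(b).\qed

\end{document}
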